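# When Is Long-Only Demand Logit? Short-Sale Constraints, Forecast Errors, and the Pricing Kernel in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive logit asset demand from mean–variance choice in large markets. Investors cannot sell short and agree on the covariance matrix. Their forecast errors are independent and log-concave with Gumbel-type tails (normal errors qualify), and are large enough that each investor concentrates on a vanishing fraction of the assets. With bounded variances and no nearly redundant assets, inverse demand takes a risk-adjusted logit form if and only if an explicit index of the covariance spectrum vanishes. No factor model is needed: for every such covariance matrix, the index is small outside a set of portfolio sizes of bounded logarithmic measure. When it vanishes, individual portfolios have the Koijen–Yogo form and alphas are logarithmic in holdings. In a Gaussian factor model, under growth conditions on $N$ and $T$ and a normalization of expected returns, the sample optimal 130/30 portfolio is the difference of two multinomial logits.

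JEL classification: G11, G12

Keywords: Demand system, logit, no-short-sale, estimation risk, pricing kernel

## 1 Introduction

The logit demand system of Koijen and Yogo (2019) has become a standard tool for connecting portfolio holdings to asset prices. It writes a portfolio weight as the exponential of a linear index times a nonnegative latent demand, which is often zero. Portfolio theory since Markowitz (1952) predicts something quite different. Its demand is linear in expected returns and, in standard calibrations, far more elastic than the data indicate (Petajisto, 2009; Davis, Kargar, and Li, 2024). Koijen and Yogo reach the exponential form by restricting how expected returns and factor loadings depend on characteristics. Akbas and Wang (2024) and Fuchs, Fukuda, and Neuhann (2025) argue that logit misses the cross-asset effects created by diversification. The issue is whether investors who diversify and hedge optimally can generate logit demand, and in which markets.

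Tong, Yuan, Zhou, and Zhou (2026), henceforth TYZZ, come to demand-based pricing from the study of estimation risk. They give conditions under which a short-sale ban costs nothing in a large factor market, and under which the estimated constrained portfolio is consistent even when the number of assets $N$ exceeds the sample size $T$. They suggest that these findings support the Koijen–Yogo approach, and that long-only holdings can reveal the pricing kernel. Their theorems, however, concern portfolio performance at given prices. They do not describe the demand curve or the prices that clear the market.

In this paper, we show that the two ingredients of TYZZ, short-sale constraints and estimation error, together produce logit demand. We obtain three main results.

First, we find exactly which markets have logit inverse demand. We assume bounded variances, no nearly redundant assets, and independent log-concave forecast errors with Gumbel-type tails. The errors define a scale $k$, roughly the number of stocks in an investor's portfolio, and every market weight must be small relative to $1/k$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of the value-weighted covariance matrix. Inverse demand is asymptotically a risk-adjusted logit if and only if
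$$\frac1k\sum_j\min\{1,k\lambda_j\}^2\to0 .$$
This covers approximate factor models with $o(k)$ factors. Moreover, the integral of the left side against $dk/k$ is bounded, whatever the correlations. Failure is therefore confined to exceptional portfolio sizes.

Second, under the same conditions we determine individual portfolios and equilibrium prices. Each investor's weights are approximately the logit weights times independent latent demands with mean one. The response to expected returns is smaller than without frictions by a factor of the order of the breadth of ownership. In the factor model of TYZZ, holdings reveal alphas through their logarithms. If log size is not spanned by the loadings and a constant, the usual linear holdings-based kernel has an error that diverges when $N/(T\log N)\to\infty$.

Third, the logit form extends to the estimator that TYZZ propose, which uses the sample mean, the sample covariance matrix, and a fixed cap on short sales. In their factor model with normal returns, $N\gg\sqrt T$ and $\log^3N\ll T$, and at suitably normalized expected returns, its long and short legs are two multinomial logits.

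Our paper contributes to the literature on disagreement and short-sale constraints that begins with Miller (1977). The link between extreme values and logit is classical in discrete choice (McFadden, 1974). The difficulty here is that an investor chooses many correlated assets at once, so that each purchase changes her willingness to pay for all the others. To our knowledge, the condition under which logit survives this interaction has not been identified before.

Section 2 sets up the model. Section 3 studies long-only demand, and Section 4 allows limited short sales and estimated covariances. Section 5 compares our results with earlier work, and Section 6 concludes.

## 2 Problems of Linear Demand

There are $N$ risky assets and a risk-free asset. The excess returns $r$ have mean $\mu$ and positive definite covariance matrix $\Sigma$. A unit mass of investors with fixed risk aversion $\gamma>0$ know $\Sigma$. Each acts on her own forecast $\mu+z$ of the mean, where $z$ is her forecast error, and does not revise that error after seeing prices. Under a short-sale ban, individual and aggregate demand are
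$$w(v)=\operatorname*{argmax}_{w\ge0}\Big\{v^\top w-\frac\gamma2w^\top\Sigma w\Big\},\qquad D(\mu)=\mathbb E\,w(\mu+z).\tag{1}$$
We represent price changes by changes in $\mu$ with $\Sigma$ fixed. The market weights are $s_i>0$, with $\sum_is_i=1$.

Neither friction matters alone. Without the ban, mean-zero errors average out and $D(\mu)=\Sigma^{-1}\mu/\gamma$. Without the errors, everyone holds $s$, the ban is slack, and demand is locally the same. In both cases
$$\frac{\partial\log D_i}{\partial\mu_i}=\frac{(\Sigma^{-1})_{ii}}{\gamma s_i}\ge\frac1{\gamma\Sigma_{ii}s_i},$$
which is of order at least $N$ for a typical stock.

With both frictions, $D$ has no closed form in general, but it can be inverted. Write $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$.

**Proposition 1.** *Let $z_1,\dots,z_N$ be independent and square integrable. For each $x\in(0,\infty)^N$ there is a unique $\mu(x)$ with $D(\mu(x))=x$. The vector $\alpha=\mu(x)-\gamma\Sigma x$ satisfies*
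$$\mathbb E(z_i+\alpha_i)_+\le\gamma\Sigma_{ii}x_i,\qquad i=1,\dots,N.\tag{2}$$

Proof: See the appendix.

We call $\mu(x)$ inverse demand. Its existence parallels the inversion results of Hotz and Miller (1993) and Berry (1994). Inequality (2) is a form of Miller's overpricing effect: an asset in small supply must have a very negative alpha.

## 3 No Short-Sales

We first characterize the markets with logit inverse demand. We then examine how restrictive the condition is, and what it implies for portfolios and prices.

### 3.1 A Necessary and Sufficient Condition

Consider a sequence of markets with $N\to\infty$. Let $\bar F_i(t)=\mathbb P(z_i>t)$, and let $h_i=-\bar F_i'/\bar F_i$ be the hazard rate. Define $\tau_i$, $\kappa_i$ and $k$ by
$$\bar F_i(\tau_i)=s_ih_i(\tau_i),\qquad\kappa_i=h_i(\tau_i),\qquad k=\sum_is_i\kappa_i.\tag{3}$$
Under (ii) below, $\bar F_i/h_i$ decreases continuously and strictly from $\infty$ to $0$, so $\tau_i$ is well defined. Roughly, $\tau_i$ is the optimism needed to buy asset $i$.

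**Assumption 1.** *For constants $0<c_0<C_0<\infty$:*

(i) *$\lambda_{\min}(\Sigma)\ge c_0$ and $\max_i\Sigma_{ii}\le C_0$;*

(ii) *the $z_i$ are independent, with mean zero and positive log-concave densities on $\mathbb R$;*

(iii) *$k\max_is_i\to0$, and $c_0\le\kappa_i/k\le C_0$ for all $i$;*

(iv) *for every real $t$, $\ \max_i\big|\bar F_i(\tau_i+t/\kappa_i)/\bar F_i(\tau_i)-e^{-t}\big|\to0$.*

Part (i) consists of two of the conditions in Theorem 2 of TYZZ. Part (iii) says that each asset attracts a small fraction of investors, and that forecast precision is comparable across assets. Part (iv) is the Gumbel-type tail condition of extreme value theory (Balkema and de Haan, 1974). It follows from (iii) if the errors are rescaled normal, logistic, Laplace or Gumbel variables.

For example, suppose that $z_i\sim N(0,\nu^2)$, that $Ns_i$ is bounded above and away from zero, and that $N\nu\to\infty$. Then (ii)–(iv) hold, with $\kappa_i\sim k\sim\sqrt{2\log(N\nu)}/\nu$.

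Let $S=\operatorname{diag}(s)$, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $S^{1/2}\Sigma S^{1/2}$. Define the *crowding index*
$$\mathcal C(k)=\frac1k\sum_{j=1}^N\min\{1,k\lambda_j\}^2.\tag{4}$$
The *risk-adjusted logit system* relates holdings $x$ to expected returns $\mu$ by
$$\log\frac{x_i}{s_i}=\kappa_i\big\{\mu_i-\mu_i(s)-\gamma[\Sigma(x-s)]_i\big\},\qquad i=1,\dots,N.\tag{5}$$
We study it on $\mathcal X(\Lambda)=\{x:\ s/\Lambda\le x\le\Lambda s\}$, where every holding may change by a factor of up to $\Lambda$.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

(a) *$\mathcal C(k)\to0$.*

(b) *Inverse demand is asymptotically logit: for every fixed $\Lambda>1$,*
$$\sup_{x\in\mathcal X(\Lambda)}\sum_is_i\Big|\log\frac{x_i}{s_i}-\kappa_i\big\{\mu_i(x)-\mu_i(s)-\gamma[\Sigma(x-s)]_i\big\}\Big|\to0.$$

Proof: See the appendix.

For intuition, consider an industry with market weight $\lambda$ and its own risk factor. It contributes an eigenvalue of order $\lambda$, and an investor owns about $k\lambda$ of its stocks. If $k\lambda$ is large, she can control her industry exposure by small adjustments, so her price of industry risk is nearly the same as everyone else's. If $k\lambda$ is small, she rarely owns two of its stocks, and the industry risk is idiosyncratic to her. Only when $k\lambda$ is of order one does a good forecast for one stock crowd out another. The index measures the variance at this intermediate scale.

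To see the familiar logit, let $\Sigma=BB^\top+\sigma_0^2I$, where $B$ has rows $b_i^\top$, and let $\kappa_i=\kappa$. On $\mathcal X(\Lambda)$, system (5) becomes
$$x_i=s_i\exp\{\kappa\,\Delta\mu_i-b_i^\top\vartheta+o(1)\},\qquad\vartheta=\gamma\kappa B^\top(x-s),\tag{6}$$
where $\Delta\mu=\mu-\mu(s)$. Demand is exponential-linear in expected returns and loadings. With equal loadings, portfolio shares are multinomial logit. In general, however, $\vartheta$ moves with prices, and a counterfactual that holds it fixed misses substitution across factor exposures.

### 3.2 How Restrictive Is the Condition?

**Proposition 2.** *Let $\Sigma$ satisfy Assumption 1(i), and regard $\mathcal C$ as a function on $(0,\infty)$.*

(i) *If $\Sigma=BB^\top+\Sigma_\varepsilon$, where $B$ has $K$ columns and $\Sigma_\varepsilon\succeq0$, then $\mathcal C(k)\le K/k+\|\Sigma_\varepsilon\|^2k\max_is_i$.*

(ii) *With no factor structure,*
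$$\int_0^\infty\mathcal C(k)\,\frac{dk}k=2\sum_is_i\Sigma_{ii}\le2C_0.\tag{7}$$

(iii) *Suppose $\bar k=1/\max_is_i\to\infty$, and the errors are independent with density $\frac\kappa2e^{-\kappa|z|}$. There are sets $\mathcal K_N\subset[1,\bar k]$, whose share of the measure $d\kappa/\kappa$ tends to one, such that inverse demand is asymptotically logit along every sequence $\kappa\in\mathcal K_N$.*

Proof: See the appendix.

Part (i) covers the approximate factor models of Chamberlain and Rothschild (1983), even with a growing number $K=o(k)$ of factors. Parts (ii) and (iii) apply to arbitrary correlations. A market has a bounded amount of variance, and cannot place much of it at many different scales.

Exceptional scales do exist. Take equal market weights and $k$ independent industries of equal size, with unit factor and residual variances. Then $\mathcal C(k)\ge1$, and by Theorem 1 inverse demand is not logit.

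### 3.3 Individual Portfolios and Prices

Call a decomposition $\Sigma=L+R$ *admissible* if $L\succeq0$, $R\succeq c_0I$, and
$$\frac{\operatorname{rank}L}k+k\sum_{i\ne j}s_is_jR_{ij}^2\to0,\qquad k\,\|S^{1/2}RS^{1/2}\|=O(1).\tag{8}$$
The proof of Theorem 1 constructs one from principal components whenever $\mathcal C(k)\to0$. We interpret $d_i=R_{ii}$ as the variance of asset $i$ that investors leave unhedged.

**Theorem 2.** *Suppose Assumption 1 holds and $\mathcal C(k)\to0$. Fix an admissible decomposition and $\Lambda>1$. The following hold uniformly over $x\in\mathcal X(\Lambda)$.*

(i) *Expected returns satisfy*
$$\mu_i(x)=\gamma(\Sigma x)_i-\tau_i+\frac1{\kappa_i}\Big[\log\frac{\gamma d_ix_i}{s_i}+\mathrm{err}_i\Big],\qquad\sum_is_i|\mathrm{err}_i|\to0.\tag{9}$$

(ii) *Let $\mu$ be either $\mu(x)$ or the vector that solves (5). There are independent variables $\eta_i\ge0$ with mean one, each a function of $z_i$ alone, such that*
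$$\mathbb E\sum_i\big|w_i(\mu+z)-x_i\eta_i\big|\to0.\tag{10}$$
*In particular, $\|D(\mu)-x\|_1\to0$.*

(iii) *Uniformly in $i$, $\ q_i:=\mathbb P(\eta_i>0)=(1+o(1))\gamma d_i\kappa_ix_i$, and the law of $q_i\eta_i$ given $\eta_i>0$ tends to the standard exponential.*

Proof: See the appendix.

Equations (6) and (10) give the form used by Koijen and Yogo (2019), including the zero holdings and the unit mean of latent demand. The approximating portfolio contains on average $\sum_iq_i$ stocks, which is of order $k$.

Part (iii) has two further implications. First, the average position of a holder is asymptotically $1/(\gamma d_i\kappa_i)$, whatever $x$ is. Demand thus responds through the number of holders. Second, at market weights,
$$\kappa_i\sim q_i\cdot\frac1{\gamma d_is_i}.$$
The logit coefficient is the breadth of ownership times the frictionless response for an asset with unhedged variance $d_i$. With $\gamma=4$, $d_i=0.16$ and $s_i=1/3000$, the latter is about 4,700. If investors hold 60 of the 3,000 stocks, the formula gives about 94.

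### 3.4 Recovering the Pricing Kernel

The minimum-variance kernel with unit mean is $m_*=1-\mu^\top\Sigma^{-1}(r-\mu)$. An observer who treats aggregate holdings as the efficient portfolio uses $m_s=1-\gamma s^\top(r-\mu)$. We compare them at the equilibrium $\mu=\mu(s)$.

**Corollary 1.** *Let $\Sigma=BB^\top+\sigma_0^2I$, with fixed $\sigma_0>0$, a fixed number of factors, and bounded loadings. Let $Ns_i$ be bounded above and away from zero. Let the $z_i$ be independent $N(0,\sigma_0^2/T)$, with $T\to\infty$ and $N/\sqrt T\to\infty$. Then $k\sim\sqrt{2T\log(N/\sqrt T)}/\sigma_0$, and for a scalar $\bar\alpha$,*
$$\mu_i(s)=\gamma(\Sigma s)_i+\bar\alpha+\frac{\log(Ns_i)+\mathrm{err}_i}k,\qquad\frac1N\sum_i|\mathrm{err}_i|\to0.\tag{11}$$
*If also $\min_{a,g}N^{-1}\sum_i|\log s_i-a-b_i^\top g|$ stays bounded away from zero, then for some $c>0$ and all large $N$,*
$$\mathbb E(m_*-m_s)^2\ge\frac{c\,N}{T\log N}.$$

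Proof: See the appendix.

Holdings therefore reveal the cross-section of alphas, but the relation is logarithmic. The corollary does not contradict the theorems of TYZZ, which assume exact factor pricing or a bounded Sharpe ratio. It shows that these assumptions can fail when long-only investors with different estimates set prices and $N\gg T\log N$.

## 4 Limited Short-Sales

So far, $\Sigma$ is known and errors are independent across assets. We now consider the estimator of TYZZ, for which neither is true. An investor observes
$$r_t=\mu+Bf_t+\varepsilon_t,\qquad t=1,\dots,T,$$
where the $f_t\sim N(0,I_K)$ and $\varepsilon_t\sim N(0,\sigma_0^2I_N)$ are all independent. Thus $\Sigma=BB^\top+\sigma_0^2I$. She computes the sample mean $\widehat\mu$ and the sample covariance matrix $\widehat\Sigma$ (with divisor $T-1$), and maximizes
$$\widehat U(w)=\widehat\mu^\top w-\frac\gamma2w^\top\widehat\Sigma w\quad\text{over}\quad\Omega(\zeta)=\{w:\ \mathbf 1^\top w_-\le\zeta\,\mathbf 1^\top w\}.\tag{12}$$
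The case $\zeta=0$ is long-only, and $\zeta=0.3$ is a 130/30 fund.

For a vector of scores $\delta\in\mathbb R^N$, define two logit portfolios and their difference:
$$x_i^+=(1+\zeta)\frac{e^{\delta_i}}{\sum_je^{\delta_j}},\qquad x_i^-=\zeta\,\frac{e^{-\delta_i}}{\sum_je^{-\delta_j}},\qquad x=x^+-x^-.$$
Also let
$$\kappa=\left(\frac{2T\log(N/\sqrt T)}{\sigma_0^2(1+\gamma^2x^\top\Sigma x)}\right)^{1/2}.$$

**Theorem 3.** *Fix $K$, $\sigma_0>0$ and $\zeta\ge0$. Suppose the loadings and scores are uniformly bounded, $N/\sqrt T\to\infty$, and $(\log N)^3/T\to0$. There is a deterministic scalar $a_0\sim2(1+2\zeta)\log(N/\sqrt T)/\kappa$ with the following property. If*
$$\mu=\gamma\Sigma x+\delta/\kappa-a_0\mathbf 1,\tag{13}$$
*then (12) has a solution with probability tending to one, and every solution satisfies*
$$\sum_i\big|\widehat w_i-(x_i^+\eta_i^+-x_i^-\eta_i^-)\big|\to_p0.$$
*Here the pairs $(\eta_i^+,\eta_i^-)$ are independent across assets, with nonnegative entries of mean one. Moreover, $\sum_{i\in I}(\widehat w_i-x_i)\to_p0$ for any deterministic sets of assets $I$.*

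Proof: See the appendix.

In (13), the first term compensates for the risk of $x$, the second is the cross-section of alphas, and the intercept makes total net investment one in the limit. The investor never uses a logit or a factor model. The functional form and its coefficient both come from sampling error. A fixed cap on short sales leaves $\kappa$ at order $\sqrt{T\log(N/\sqrt T)}$, far below the frictionless order $N$.

## 5 A Comparison

### 5.1 Other Routes to Logit

In McFadden (1974), an agent with extreme-value taste shocks picks one alternative, so diversification does not arise. Anderson, de Palma, and Thisse (1988) represent logit by a consumer with a taste for entropy. Pellegrino, Spolaore, and Wacziarg (2021) obtain logit international portfolios from rational inattention. Our investors have ordinary mean–variance preferences, and entropy appears only in the aggregate. Indeed, (5) is the first-order condition for maximizing
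$$\Delta\mu^\top x-\frac\gamma2(x-s)^\top\Sigma(x-s)-\sum_i\frac{x_i}{\kappa_i}\Big(\log\frac{x_i}{s_i}-1\Big).$$

Fuchs, Fukuda, and Neuhann (2025) show that close substitutes and price spillovers can bias measured elasticities, and their 2026 paper gives limits on model-free identification. We do not address identification. Within an explicit model, our results say which spillovers must be kept, and when logit fails even with them.

### 5.2 Disagreement and Large Portfolios

Miller (1977) and Chen, Hong, and Stein (2002) connect short-sale constraints, breadth of ownership and overpricing. Jarrow (1980) shows that substitution among many assets complicates Miller's conclusion, and Hong and Sraer (2016) study disagreement about a common factor. Merton (1987) relates alphas to size and idiosyncratic variance when each stock's investor base is given. Here the investor base is endogenous, and (9) applies to every covariance structure with a vanishing crowding index.

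On the estimation side, Jagannathan and Ma (2003) interpret the short-sale ban as shrinkage. Kondor, Papp, and Caccioli (2017) and Kercheval and Sowunmi (2026) study how many assets the long-only minimum variance portfolio holds. Our division of the spectrum into a few strong directions and many weak ones follows an idea that Bartlett, Long, Lugosi, and Tsigler (2020) use for interpolating regressions. The portfolio size $k$ plays the role of their sample size.

## 6 Conclusion

Short-sale constraints and independent forecast errors can turn linear mean–variance demand into logit demand. Under Assumption 1, the crowding index determines exactly when inverse demand has this form, and the index is small at most portfolio sizes for any correlation structure. The same analysis yields the law of latent demand and a logarithmic correction to the CAPM. In a Gaussian factor model, the logit form also describes the sample portfolio with limited short sales.

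The model is static, and investors do not learn from prices. Our approximations hold in value-weighted average and come without convergence rates. Learning from prices, and the form of demand when the crowding index does not vanish, remain open.

## A Proofs

We write $\|v\|_A^2=v^\top Av$, $D_X=\operatorname{diag}(X)$, and $\circ$ for the entrywise product. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The positive constants $c$ and $C$ may change from line to line. The main technical work is in Lemmas 1 and 2 of Section A.7, which use no result of this paper except Proposition 1.

### A.1 Proof of Proposition 1

The solution of (1) is characterized by $w\ge0$, $v-\gamma\Sigma w\le0$ and $w^\top(v-\gamma\Sigma w)=0$. These conditions give
$$\gamma\|w(v)-w(v')\|_\Sigma^2\le(v-v')^\top(w(v)-w(v')),\tag{14}$$
so $w(\cdot)$ is Lipschitz. The expected optimal value $\mathcal V(\mu)$ is convex and differentiable, with gradient $D(\mu)$. The feasible portfolio $x+\omega\mu/\|\mu\|_2$, with $\omega=\min_ix_i$, shows that $\mathcal V(\mu)-\mu^\top x\ge\omega\|\mu\|_2-C$. This function therefore has a minimizer, at which $D(\mu)=x$.

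If $D(\mu)=D(\mu')=x$, then (14) gives $w(\mu+z)=w(\mu'+z)$ almost surely. The event $w_i>0$ has positive probability, and on it $\mu_i+z_i=\gamma(\Sigma w)_i=\mu_i'+z_i$. Hence $\mu=\mu'$.

For (2), let $w^\circ$ be the optimum when $w_i=0$ is imposed. Put $H=\gamma(\Sigma w^\circ)_i$, which is independent of $z_i$. If $\mu_i+z_i\le H$, then $w=w^\circ$. Otherwise $w_i>0$ and $\gamma(\Sigma w)_i=\mu_i+z_i$. With $\Delta=w-w^\circ$, we get
$$\gamma(\Sigma\Delta)_i=(\mu_i+z_i-H)_+,$$
and in particular $\mathbb EH\le\gamma(\Sigma x)_i$.

The optimality conditions give $\Delta_j(\Sigma\Delta)_j\le0$ for $j\ne i$. Therefore
$$(\Sigma\Delta)_i^2\le\Sigma_{ii}\|\Delta\|_\Sigma^2\le\Sigma_{ii}w_i(\Sigma\Delta)_i,$$
so $(\mu_i+z_i-H)_+\le\gamma\Sigma_{ii}w_i$. Taking expectations and applying Jensen's inequality in $H$ gives (2). □

### A.2 Proof of Theorem 1

*Step 1: Change of units.* Fix $\Lambda$. Take $x\in\mathcal X(\Lambda)$ and any numbers $d_i\in[c_0,C_0]$. The $o(1)$ terms in this step are uniform in $x$, $d$ and $i$. Put
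$$\rho_i=\kappa_i/k,\qquad Z_i=k(z_i-\tau_i),\qquad X=\gamma kx.$$
Since the density is log-concave, $\log\bar F_i$ is concave and lies below its tangent at $\tau_i$. Hence
$$\mathbb P(Z_i\ge t)\le\kappa_is_ie^{-\rho_it}\qquad\text{for all real }t.\tag{15}$$
By Assumption 1(iv) and monotonicity, the ratio of the two sides tends to one uniformly for bounded $t$. Integration gives $\mathbb E(Z_i+a)_+=(1+o(1))ks_ie^{\rho_ia}$ for bounded $a$.

Define $a_i$ by $\mathbb E(Z_i+a_i)_+=d_iX_i$, and let $\xi_i=Z_i+a_i$. Then
$$\rho_ia_i=\log(\gamma d_ix_i/s_i)+o(1),\qquad\mathbb P(\xi_i\ge t)\le2C_0^2X_ie^{-\rho_it},\tag{16}$$
where the inequality holds for all $t$ once $N$ is large.

For any $\mu$, let $u=k(\mu+\tau)-\Sigma X-a$. Then $\Sigma X+u+\xi=k(\mu+z)$, so $W=\gamma k\,w(\mu+z)$ solves the problem in Lemma 2. By (16),
$$\kappa_i\{\mu_i-\gamma(\Sigma x)_i+\tau_i\}=\log(\gamma d_ix_i/s_i)+\rho_iu_i+o(1).\tag{17}$$
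If $\mu=\mu(x)$, then $\mathbb EW=X$.

*Step 2: Splitting the covariance matrix.* Write
$$S^{1/2}(\Sigma-c_0I)S^{1/2}=\sum_j\ell_jv_jv_j^\top,$$
with orthonormal $v_j$ and decreasing $\ell_j$. Then $0\le\ell_j\le\lambda_j$ and $\sum_j\ell_j\le C_0$. For $t>0$, let
$$L^t=S^{-1/2}\Big(\sum_{tk\ell_j>1}\ell_jv_jv_j^\top\Big)S^{-1/2},\qquad R^t=\Sigma-L^t.$$
We have $L^t\succeq0$ and $R^t\succeq c_0I$. Since $S^{1/2}(R^t-c_0I)S^{1/2}$ consists of the remaining eigenvalues,
$$\begin{gathered}\operatorname{rank}L^t+(tk)^2\sum_{i\ne j}s_is_j(R_{ij}^t)^2\le tk\,\mathcal C(tk),\\ tk\|S^{1/2}R^tS^{1/2}\|\le1+c_0tk\max_is_i,\qquad\sum_is_iR_{ii}^t=c_0+\sum_{tk\ell_j\le1}\ell_j.\end{gathered}\tag{18}$$

*Step 3: (a) implies (b).* By (18), the decomposition $L^1+R^1$ is admissible. Take this or any other admissible decomposition, with $d_i=R_{ii}$. By (8), (16) and Assumption 1(iii), the hypotheses of Lemma 2 hold with $\beta\to0$, uniformly over $x\in\mathcal X(\Lambda)$. At $\mu=\mu(x)$, part (a) of that lemma gives
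$$\sum_is_i|u_i|\to0,\qquad\max_iu_i\le C.\tag{19}$$
Together with (17), this proves (9). Subtracting (9) at $s$ from (9) at $x$ gives (b).

*Step 4: (b) implies (a).* Fix $M>1$ and $\omega>0$. For $t$ in a fixed compact subset of $(0,\infty)$, apply Step 1 with $x=ts$, $d_i=R_{ii}^t$ and $\mu=\mu(ts)$. By (16) and (18), for large $N$ the hypotheses of Lemma 2 hold with
$$C_1=2\max\{\gamma,C_0^2\},\qquad\beta=\max\{\gamma,\gamma^{-1}\}\,\mathcal C(tk)+o(1),$$
provided $\beta\le1$. The constant $C_1$ does not depend on the compact set. So there is $\omega'>0$, depending only on $\omega,\gamma,c_0,C_0$, such that $\mathcal C(tk)\le\omega'$ implies
$$\sum_is_i\big|P_i(t)-\log(\gamma R_{ii}^t)\big|\le\omega+o(1),\tag{20}$$
where $P_i(t)=\kappa_i\{\mu_i(ts)-\gamma t(\Sigma s)_i+\tau_i\}-\log t$.

Choose $\Lambda$ with $\log(\Lambda/M)>2C_0/\omega'$. By (7), which is proved directly in Section A.3, for every $N$ there are $t_1\in[1/\Lambda,1/M]$ and $t_2\in[M,\Lambda]$ at which $\mathcal C(tk)\le\omega'$.

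Statement (b) gives $\sum_is_i|P_i(t_1)-P_i(t_2)|\to0$. Combining this with (20) and the last identity in (18),
$$\sum_{1/M<k\ell_j\le M}\ell_j\le\sum_is_i(R_{ii}^{t_1}-R_{ii}^{t_2})\le C_0\sum_is_i\Big|\log\frac{R_{ii}^{t_1}}{R_{ii}^{t_2}}\Big|\le2C_0\omega+o(1).$$
As $\omega$ is arbitrary, the left side tends to zero for every $M$.

Finally, let $K=\operatorname{rank}L^1$. The Eckart–Young theorem gives $\sum_{j>K}\lambda_j^2\le\|S^{1/2}R^1S^{1/2}\|_F^2$. Hence
$$\mathcal C(k)\le\frac Kk+k\|S^{1/2}R^1S^{1/2}\|_F^2\le2\sum_{\ell_j>0}\ell_j\min\Big\{k\ell_j,\frac1{k\ell_j}\Big\}+2c_0^2k\max_is_i.$$
Thus $\limsup\mathcal C(k)\le2C_0/M$ for every $M$, which proves (a). □

### A.3 Proof of Proposition 2

(i) By the Eckart–Young theorem,
$$\sum_{j>K}\lambda_j^2\le\|S^{1/2}\Sigma_\varepsilon S^{1/2}\|_F^2\le\|\Sigma_\varepsilon\|^2\sum_is_i^2.$$
Bound the first $K$ terms of (4) by one and the others by $k^2\lambda_j^2$.

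(ii) For $\lambda>0$, $\int_0^\infty\min\{1,k\lambda\}^2k^{-2}\,dk=2\lambda$. Sum over the eigenvalues.

(iii) Let $\mathcal K_N=\{\kappa\in[1,\bar k/\log\bar k]:\ \mathcal C(\kappa)\le(\log\bar k)^{-1/2}\}$. By (7), its complement in $[1,\bar k]$ has measure at most $\log\log\bar k+2C_0\sqrt{\log\bar k}=o(\log\bar k)$. For $\kappa\in\mathcal K_N$ and large $N$, (3) gives $\kappa_i=k=\kappa$, and Assumption 1 holds. Theorem 1 applies. □

### A.4 Proof of Theorem 2

Part (i) was proved in Step 3 of Section A.2. We keep the notation of that section and put $\eta_i=(\xi_i)_+/(d_iX_i)$.

If $\mu=\mu(x)$, then $u$ satisfies (19). If $\mu$ solves (5), compare (17) for the pair $(\mu,x)$ with (17) for the pair $(\mu(s),s)$. The two vectors $u$ differ by $o(1)$ uniformly in $i$, so (19) holds again. In both cases, Lemma 2(b) gives $\mathbb E\|W-X\circ\eta\|_1=o(k)$. Dividing by $\gamma k$ proves (10).

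By (16) and the asymptotic equality in (15),
$$\mathbb P(\xi_i>t)=(1+o(1))\gamma d_i\kappa_ix_ie^{-\rho_it}$$
for bounded $t$. This gives the formula for $q_i$. It also gives the exponential limit, because $q_i\eta_i=(1+o(1))\rho_i(\xi_i)_+$. □

### A.5 Proof of Corollary 1

Let $\nu=\sigma_0/\sqrt T$. By the normal tail expansion, uniformly over $\tau$ such that $N\bar F(\tau)/h(\tau)$ lies in a compact subset of $(0,\infty)$,
$$h(\tau)\sim\nu^{-1}\sqrt{2\log(N/\sqrt T)},\qquad-\big(\log(\bar F/h)\big)'(\tau)\sim h(\tau).$$
This gives the formula for $k$ and shows that $\kappa_i/k\to1$ uniformly. It also gives $k(\tau_i-\bar\tau)=-\log(Ns_i)+o(1)$, where $\bar\tau$ is the threshold in (3) for weight $1/N$.

Since $k\to\infty$ and $k/N\to0$, Assumption 1 holds with some $c_0\le\sigma_0^2$, we have $\mathcal C(k)\to0$, and the decomposition $L=BB^\top$, $R=\sigma_0^2I$ is admissible. Equation (9) at $x=s$ gives (11), with $\bar\alpha=-\bar\tau+k^{-1}\log(\gamma\sigma_0^2)$.

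By duality between the $\ell_1$ and $\ell_\infty$ norms, the last hypothesis gives $y\in[-1,1]^N$ with $\mathbf 1^\top y=0$, $B^\top y=0$ and $\sum_iy_i\log s_i\ge cN$. For $\alpha=\mu(s)-\gamma\Sigma s$, (11) then gives $y^\top\alpha\ge(c-o(1))N/k$. Since $y^\top\Sigma y\le\sigma_0^2N$,
$$\mathbb E(m_*-m_s)^2=\alpha^\top\Sigma^{-1}\alpha\ge\frac{(y^\top\alpha)^2}{y^\top\Sigma y}\ge\frac{cN}{k^2}.$$
The claim follows from $k^2\le CT\log N$. □

### A.6 Proof of Theorem 3

When $\zeta=0$, omit every term that refers to the short leg, and take $\eta_i^-=1$. The growth conditions imply
$$\kappa\to\infty,\qquad\kappa/N\to0,\qquad\kappa(\log N)/T\to0.\tag{21}$$

*Step 1: The sample moments.* Project each asset's residual series on the constant, on the demeaned factors, and on their orthogonal complement. This gives
$$\widehat\mu=\mu+B\bar f+\bar\varepsilon,\qquad\widehat\Sigma=\widetilde B\widetilde B^\top+\widehat R,\qquad\widetilde B=B\widehat\Sigma_f^{1/2}+\Gamma.$$
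Here $\bar f$ and $\widehat\Sigma_f$ are the sample moments of the factors, and $\Gamma$ has independent $N(0,\sigma_0^2/(T-1))$ entries. The matrix $(T-1)\widehat R$ is Wishart with $T-K-1$ degrees of freedom and scale $\sigma_0^2I$. The factors, $\bar\varepsilon$, $\Gamma$ and $\widehat R$ are mutually independent.

Put $g=\gamma B^\top x$, which is bounded, and $z=\bar\varepsilon-\Gamma g$. The $z_i$ are independent $N(0,\nu^2)$, with $\nu^2\sim\sigma_0^2(1+\gamma^2x^\top\Sigma x)/T$. Let $\widetilde g=\widehat\Sigma_f^{-1/2}(g+\bar f)=g+O_p(T^{-1/2})$. Then (13) gives
$$\widehat\mu=\widetilde B\widetilde g+z+\delta/\kappa-a_0\mathbf 1+\big[\gamma\sigma_0^2x-\Gamma(\widetilde g-g)\big].\tag{22}$$
The bracket has sup norm $O(1/N)+O_p(\sqrt{\log N}/T)=o_p(1/\kappa)$.

*Step 2: A candidate portfolio.* Let $\Psi(\tau)=\mathbb E(z_1-\tau)_+$. Define $\tau_i^\pm$ and $\tau^\pm$ by
$$\Psi(\tau_i^\pm)=\gamma\sigma_0^2x_i^\pm,\qquad\Psi(\tau^\pm)=\gamma\sigma_0^2x_i^\pm e^{\mp\delta_i},$$
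noting that the last expression does not depend on $i$. Where $\Psi(\tau)$ is of order $1/N$, the normal tail expansion gives $\tau\sim\kappa\nu^2$. In the same range, both $-(\log\Psi)'$ and the hazard rate of $z_1$ are asymptotic to $\kappa$. Therefore
$$\tau_i^\pm=\tau^\pm\mp\delta_i/\kappa+o(1/\kappa).\tag{23}$$
As in (15), $\mathbb P(\kappa(\pm z_i-\tau_i^\pm)\ge t)\le C\kappa x_i^\pm e^{-\rho t}$ for all $t$, with $\rho=\rho_i^\pm\to1$ uniformly. Set
$$a_0=(1+\zeta)\tau^++\zeta\tau^-,\qquad y_i^\pm=\frac{(\pm z_i-\tau_i^\pm)_+}{\gamma\sigma_0^2},\qquad\eta_i^\pm=\frac{y_i^\pm}{x_i^\pm},\qquad y=y^+-y^-.$$
Then $\mathbb Ey^\pm=x^\pm$ and $\mathbb E\|y\|_2^2\le C/\kappa$.

Apply Lemma 1 to $\kappa y^+$ and $\kappa y^-$ separately, with $L=BB^\top+\mathbf 1\mathbf 1^\top$ and $R=I$. We obtain functions $v^\pm$ of $z$ with $0\le v^\pm\le2y^\pm$ and
$$\|B^\top(v^\pm-x^\pm)\|_2+|\mathbf 1^\top(v^\pm-x^\pm)|+\|v^\pm-y^\pm\|_2=O_p(1/\kappa).\tag{24}$$
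With probability tending to one, we can multiply $v^-$ by a scalar $1+O_p(1/\kappa)$ so that $(1+\zeta)\mathbf 1^\top v^-=\zeta\mathbf 1^\top v^+$. This preserves (24). The two legs have disjoint supports, so $v=v^+-v^-$ satisfies the constraint in (12) with equality.

*Step 3: The gradient at the candidate.* We have $\|v\|_1=O_p(1)$ and $\|v\|_2^2=O_p(1/\kappa)$. Thus $\|\Gamma^\top v\|_2=O_p(\sqrt{(\log N)/T})$. By (21) and (24), the vector $b=\widetilde g-\gamma\widetilde B^\top v$ satisfies $\|b\|_2^2=o_p(1/\kappa)$.

Since $v$ is independent of $\widehat R$, Bernstein's inequality for products of normal variables and a union bound give
$$\|\widehat Rv-\sigma_0^2v\|_\infty=O_p\big(\|v\|_2\sqrt{(\log N)/T}\big)=o_p(1/\kappa).$$
Let $\widetilde z=z-\gamma\sigma_0^2y$, so that $\widetilde z_i$ is $z_i$ clipped to $[-\tau_i^-,\tau_i^+]$. From (22),
$$\widehat\mu-\gamma\widehat\Sigma v=\widetilde Bb+(\widetilde z+\delta/\kappa-a_0\mathbf 1)+\gamma\sigma_0^2(y-v)+e,\qquad\|e\|_\infty=o_p(1/\kappa).\tag{25}$$

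*Step 4: Localization.* Take $w\in\Omega(\zeta)$, with positive and negative parts $w^\pm$, and let $\Delta=w-v$. The definition of $a_0$ gives
$$-a_0\mathbf 1^\top w=-\tau^+\mathbf 1^\top w^+-\tau^-\mathbf 1^\top w^-+(\tau^++\tau^-)\big[(1+\zeta)\mathbf 1^\top w^--\zeta\mathbf 1^\top w^+\big].$$
The bracket is nonpositive, and it is zero at $v$. Put $\pi_i^\pm=\tau_i^\pm\mp\widetilde z_i\ge0$, so that $\pi_i^\pm v_i^\pm=0$. By (23),
$$(\widetilde z+\delta/\kappa-a_0\mathbf 1)^\top\Delta\le-\mathcal P+o(1/\kappa)\|\Delta\|_1,\qquad\mathcal P=\sum_i(\pi_i^+w_i^++\pi_i^-w_i^-).\tag{26}$$
The set $A=\{i:\min(\pi_i^+,\pi_i^-)\le1/\kappa\}$ has $O_p(\kappa)$ elements, and $v$ vanishes outside it. Hence
$$\|\Delta\|_1\le|A|^{1/2}\|\Delta\|_2+\kappa\mathcal P.\tag{27}$$

We use Theorem 1 of Raskutti, Wainwright, and Yu (2010). If $G$ is an $m\times N$ standard normal matrix, then with probability at least $1-Ce^{-cm}$,
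$$\|G\Delta\|_2/\sqrt m\ge\tfrac14\|\Delta\|_2-9\sqrt{(\log N)/m}\,\|\Delta\|_1\quad\text{for all }\Delta.$$
So, with probability tending to one, $\Delta^\top\widehat R\Delta\ge c\|\Delta\|_2^2-C\|\Delta\|_1^2(\log N)/T$ for all $\Delta$.

Fix $\omega>0$, and expand $\widehat U$ around $v$ using (25) and (26). Note that
$$b^\top\widetilde B^\top\Delta-\tfrac\gamma2\|\widetilde B^\top\Delta\|_2^2\le\|b\|_2^2/(2\gamma),$$
and absorb the term in $y-v$ by Young's inequality and (24). Uniformly over feasible $w$ with $\|\Delta\|_1=\omega$, we obtain
$$\widehat U(w)-\widehat U(v)\le-\mathcal P-c\|\Delta\|_2^2+o_p(1/\kappa).$$
By (27), either $\mathcal P\ge\omega/(2\kappa)$ or $\|\Delta\|_2^2\ge\omega^2/(4|A|)$. With probability tending to one, the right side is therefore negative for all such $w$.

Since $\widehat U$ is concave and $\Omega(\zeta)$ is closed and convex, the maximum is then attained, and every maximizer lies within $\ell_1$ distance $\omega$ of $v$. Also $\|v-y\|_1\le|A|^{1/2}\|v-y\|_2\to_p0$. Hence $\|\widehat w-y\|_1\to_p0$. The last claim follows from $\operatorname{Var}(\sum_{i\in I}y_i)\le C/\kappa$. □

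### A.7 Auxiliary Results

The first lemma shows that a portfolio of independent positions can be hedged against $K$ factors without short sales or new assets. Unhedged, its factor risk $\mathbb E\|Y-X\|_L^2$ can be of order $\sum_iX_i$.

**Lemma 1.** *Let $Y_i\ge0$ be independent, with means $X_i\in(0,1]$ and $\mathbb EY_i^2+\mathbb EY_i^4\le C_2X_i$. Let $L,R\succeq0$ have diagonal entries at most $C_2$, with $\operatorname{rank}L=K$ and $\|D_X^{1/2}RD_X^{1/2}\|\le C_2$. There is a function $V$ of $Y$ such that $0\le V\le2Y$, $\mathbb EV=X$, and*
$$\mathbb E\|V-X\|_L^2+\mathbb E\|V-Y\|_R^2\le CK,$$
*where $C$ depends only on $C_2$.*

*Proof of Lemma 1.* Put $y=Y-X$, so that $\mathbb Ey_i^2+\mathbb Ey_i^4\le CX_i$. Write $L_{ij}=\phi_i^\top\phi_j$, with $\phi_i\in\mathbb R^K$ and $|\phi_i|\le C$. Let $\Pi$ be the orthogonal projection onto the range of $D_X^{1/2}L$, and let $H_{ij}=\Pi_{ij}/\sqrt{X_iX_j}$. Then
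$$\sum_iX_iH_{ij}\phi_i=\phi_j,\qquad\sum_iX_iH_{ij}^2=H_{jj},\qquad\sum_jX_jH_{jj}=K.\tag{28}$$
Let $J=\{j:H_{jj}\le1\}$, so that $\sum_{j\notin J}X_j\le K$. With $\psi(v)=\frac12\tanh(2v)$, define
$$g_i=-\sum_{j\in J,\ j\ne i}H_{ij}y_j,\qquad t_i=\psi(g_i)-\mathbb E\psi(g_i),\qquad V_i=Y_i(1+t_i).$$
Since $|t_i|\le1$ and $t_i$ is independent of $Y_i$, we have $0\le V\le2Y$ and $\mathbb EV=X$. As $\psi$ is 1-Lipschitz, (28) gives
$$\sum_iX_i\mathbb Et_i^2\le\sum_iX_i\mathbb Eg_i^2\le CK.\tag{29}$$
Now $V-Y=y\circ t+X\circ t$ and $V-X=y\circ t+(y+X\circ t)$. We bound the three vectors on the right.

First, let $i\ne j$ and condition on all variables other than $y_i$ and $y_j$. Then $t_i$ is an $|H_{ij}|$-Lipschitz function of $y_j$ alone, and $t_j$ is such a function of $y_i$ alone. The conditional expectation of $(y_jt_i)(y_it_j)$ factors, and the $y$'s are centered. So
$$|\mathbb E\,y_it_iy_jt_j|\le H_{ij}^2\,\mathbb Ey_i^2\,\mathbb Ey_j^2\le C\Pi_{ij}^2.$$
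Using (29) for the diagonal terms, $\mathbb E\|y\circ t\|_{L+R}^2\le CK$.

Second, $\mathbb E\|X\circ t\|_R^2\le C_2\sum_iX_i\mathbb Et_i^2\le CK$.

Third, let $\chi(v)=\psi(v)-v$ and $F(y)=\sum_iX_i\chi(g_i)\phi_i$. By (28),
$$\sum_i(y_i+X_it_i)\phi_i=\sum_{j\notin J}y_j\phi_j+\sum_{j\in J}\Pi_{jj}y_j\phi_j+F-\mathbb EF.$$
The squared length of the left side is $\|y+X\circ t\|_L^2$. The two sums on the right have second moments at most $CK$, so it remains to bound the variance of $F$.

Let $y^j$ and $y^{j,0}$ be $y$ with $y_j$ replaced by an independent copy $y_j'$ and by zero, respectively. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected coordinatewise conditional variances (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1). Applied to each component of $F$, it gives
$$\mathbb E|F-\mathbb EF|^2\le\sum_{j\in J}\mathbb E|F(y^j)-F(y^{j,0})|^2.$$
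We have $|\chi''|\le2$ and $|\chi'(v)|\le\min\{1,2|v|\}$. Let $A_j=\sum_iX_iH_{ij}\chi'(g_i)\phi_i$, evaluated at $y$. The mean value theorem, applied to each $\chi(g_i)$, and (28) give
$$|F(y^j)-F(y^{j,0})|\le|y_j'|\,\big\{|A_j|+CH_{jj}(1+|y_j|+|y_j'|)\big\}.$$
Since $y_j'$ is independent of $y$, the second moment of the right side is at most $CX_j(\mathbb E|A_j|^2+H_{jj}^2)$.

Finally, $\sum_{j\in J}X_jH_{jj}^2\le K$. Also $\sqrt{X_j}A_j=\sum_i\Pi_{ji}\sqrt{X_i}\chi'(g_i)\phi_i$, and $\Pi$ is a contraction. Thus $\sum_jX_j|A_j|^2\le C\sum_iX_ig_i^2$, and (29) completes the proof. □

The second lemma shows that the full portfolio problem separates into one problem per asset.

**Lemma 2.** *Let $\Sigma=L+R$, with $L\succeq0$, $R\succeq c_0I$ and $\Sigma_{ii}\le C_0$, and put $d_i=R_{ii}$. Let $X\in(0,\infty)^N$, $n=\sum_iX_i$ and $\beta\in(0,1]$ satisfy*
$$\max_iX_i\le\beta,\qquad\operatorname{rank}L+\sum_{i\ne j}X_iX_jR_{ij}^2\le\beta n,\qquad\|D_X^{1/2}RD_X^{1/2}\|\le C_1.$$
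*Let the $\xi_i$ be independent and square integrable, with $\mathbb E(\xi_i)_+=d_iX_i$ and $\mathbb P(\xi_i\ge t)\le C_1X_ie^{-\rho_it}$ for all real $t$, where $\rho_i\in[c_0,C_0]$. Put $Y_i=(\xi_i)_+/d_i$. For a deterministic vector $u$, let*
$$W=\operatorname*{argmax}_{v\ge0}\big\{(\Sigma X+u+\xi)^\top v-\tfrac12v^\top\Sigma v\big\}.$$

(a) *If $\mathbb EW=X$, then $\sum_iX_i|u_i|=o(n)$ and $\max_iu_i\le C$.*

(b) *If $\sum_iX_i|u_i|\le\beta n$ and $\max_iu_i\le C_1$, then $\mathbb E\|W-Y\|_1=o(n)$.*

*Here $o(n)/n\to0$ as $\beta\to0$. This rate and the constant $C$ depend only on $c_0,C_0,C_1$.*

*Proof of Lemma 2.* The tail bound gives $\mathbb EY_i^2+\mathbb EY_i^4\le CX_i$. Let $V$ be given by Lemma 1, and put
$$\Delta=W-V,\qquad y=Y-X,\qquad\pi=\xi_-.$$
The gradient $G=u+\xi-\Sigma(W-X)$ satisfies $G\le0$ and $G^\top W=0$. Since $W$ is Lipschitz in $\xi$, it is square integrable.

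*Step 1: The main estimate.* We show that, in both cases,
$$\mathbb E\|W-Y\|_R^2+\mathbb E\|W-X\|_L^2+\mathbb E\,\pi^\top W=o(n).\tag{30}$$
If $\pi_i>0$, then $V_i=0$. Hence $\pi^\top\Delta=\pi^\top|\Delta|=\pi^\top W$. Since $\xi=d\circ Y-\pi$, the inequality $G^\top\Delta\ge0$ reads
$$\|\Delta\|_\Sigma^2+\pi^\top|\Delta|\le u^\top\Delta+[d\circ Y-\Sigma(V-X)]^\top\Delta.$$

Fix $M>0$, and define
$$y_i'=\min\{Y_i,M\}-\mathbb E\min\{Y_i,M\},\qquad y''=y-y',\qquad e_i=\sum_{j\ne i}R_{ij}y_j'.$$
Then $\mathbb E(y_i'')^2\le Ce^{-cM}X_i$, and
$$d\circ Y-\Sigma(V-X)=-e+\big[d\circ(X+y'')-Ry''-R(V-Y)-L(V-X)\big].$$
By Cauchy–Schwarz, the inner product of the bracket with $\Delta$ is at most $Q\|\Delta\|_\Sigma$, where
$$Q=C\|X+y''\|_2+\|y''\|_R+\|V-Y\|_R+\|V-X\|_L.$$
Independence and Lemma 1 give $\mathbb EQ^2\le C(e^{-cM}+\beta)n$.

In case (a), $\mathbb E\,u^\top\Delta=0$, and we set $f_i=|e_i|$. In case (b), $u^\top\Delta\le u_+^\top|\Delta|+u_-^\top V$ with $\mathbb E\,u_-^\top V\le\beta n$, and we set $f_i=|e_i|+(u_i)_+$. In both cases,
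$$\tfrac12\mathbb E\|\Delta\|_\Sigma^2+\mathbb E\,\pi^\top|\Delta|\le\mathbb E\,f^\top|\Delta|+C(e^{-cM}+\beta)n.\tag{31}$$
For each $i$,
$$f_i|\Delta_i|\le\tfrac12\pi_i|\Delta_i|+\tfrac{c_0}4\Delta_i^2+c_0^{-1}f_i^2\,\mathbb I\{\xi_i\ge-2f_i\}.\tag{32}$$
Since $f_i$ is independent of $\xi_i$, the last term has mean at most $CX_i\,\mathbb E[f_i^2e^{2C_0f_i}]$.

The norm condition implies $RD_XR\preceq C_1R$, so $\sum_jX_jR_{ij}^2\le C$. Thus $e_i$ is a sum of independent centered terms, each bounded by $C_0M$, with bounded total variance. The inequality $e^v\le1+v+v^2e^{|v|}$ then bounds $\mathbb Ee^{\theta|e_i|}$, for each fixed $\theta$, by a constant depending on $M$ and $\theta$. By Cauchy–Schwarz,
$$\mathbb E[f_i^2e^{2C_0f_i}]\le C_M(\mathbb Ef_i^2)^{1/2}.$$
The hypotheses give $\sum_iX_i\mathbb Ef_i^2\le C\beta n$. So the last terms in (32) have total mean at most $C_M\sqrt\beta\,n$. Inserting (32) in (31) and using $\Sigma\succeq c_0I$,
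$$\tfrac14\mathbb E\|\Delta\|_\Sigma^2+\tfrac12\mathbb E\,\pi^\top W\le\big(Ce^{-cM}+C_M\sqrt\beta\big)n.$$
Let $\beta\to0$ and then $M\to\infty$. Together with Lemma 1, this proves (30).

*Step 2: Part (b).* The set $A=\{i:\xi_i\ge-1\}$ has $\mathbb E|A|\le Cn$. Outside it, $Y_i=0$ and $\pi_i>1$. Hence
$$\|W-Y\|_1\le|A|^{1/2}\|W-Y\|_2+\pi^\top W,$$
and (30) with Cauchy–Schwarz gives the claim.

*Step 3: Part (a).* Let $I=\{i:u_i>0\}$, and let a subscript $I$ set the other coordinates to zero. We have
$$\Sigma(W-X)=Ry+R(W-Y)+L(W-X),$$
and $\mathbb E\|y_I\|_\Sigma^2\le Cn$. Since $\mathbb EW=X$, (30) gives
$$\mathbb E\,Y_I^\top\Sigma(W-X)=\mathbb E\,y_I^\top\Sigma(W-X)=\sum_{i\in I}d_i\mathbb Ey_i^2+o(n).$$
Also $\xi_iY_i=d_iY_i^2$ and $\mathbb EY_i^2\ge\mathbb Ey_i^2$. The inequality $\mathbb E\,G^\top Y_I\le0$ therefore yields
$$\sum_iX_i(u_i)_+=o(n).$$

Next, $\mathbb E\,G^\top W=0$ gives
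$$u^\top X=\mathbb E\|W-X\|_\Sigma^2-\mathbb E\,\xi^\top W\ge\mathbb E\|W-X\|_R^2-\sum_id_i\mathbb E\,Y_iW_i.$$
By (30), the right side equals $\sum_id_i(\mathbb Ey_i^2-\mathbb EY_i^2)+o(n)$. This is $o(n)$, because $\sum_iX_i^2\le\beta n$. It follows that $\sum_iX_i(u_i)_-=o(n)$ as well.

Finally, Proposition 1 with $\gamma=1$ and $z=\xi$ gives $\mathbb E(\xi_i+u_i)_+\le C_0X_i$. For $u_i>0$, the left side is at least $u_i\,\mathbb P(\xi_i>0)$, and
$$\mathbb P(\xi_i>0)\ge\frac{(\mathbb EY_i)^2}{\mathbb EY_i^2}\ge cX_i.$$
Hence $u_i\le C$. □
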